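# One Markov Inequality Suffices: Sample Complexity of Outlier Mining with High Boundary Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier mining trains an out-of-distribution (OOD) detector on auxiliary examples that lie near the decision boundary. The main theorem of POEM (Ming et al., 2022) bounds the margin of the resulting classifier in a Gaussian mixture. Its proof combines three tail bounds with a comparison between truncated and untruncated distributions. We give a self-contained proof that applies Markov's inequality once. It yields a larger margin with a smaller failure probability, and it has no unspecified constant. The printed inequality omits a factor of the noise level $\sigma$. We prove the correctly scaled inequality for every $\sigma$, and the printed one for $\sigma\le\sqrt2$. For larger $\sigma$, we show that the printed one fails.

## 1. Introduction

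An OOD detector must recognize inputs that do not come from the in-distribution (ID) data. Auxiliary outliers help to train such a detector, and outlier mining decides which of them to use (Chen et al., 2021). Ming et al. (2022) select outliers by a *boundary score*. Their Theorem 6.1 bounds from below the normalized margin of a linear classifier trained on outliers with high scores.

The margin is a ratio, and the existing proof treats its numerator and denominator separately. It needs one tail bound for a Gaussian projection and two for norms. Because the selected outliers are not Gaussian, one of the norm bounds goes through a truncation argument, which leaves an unspecified constant in the theorem. This raises a question: *can the margin be controlled in one step, without studying the truncated distribution?*

We show that it can. Our contributions are as follows.

- We prove the theorem using two Gaussian integrals, the AM–GM inequality, and **one application of Markov's inequality**. The entire proof is Appendix A.
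- We improve the correctly scaled margin bound by a factor of at least $\sqrt2$. We also remove the term of the failure probability that contains the unspecified constant.
- We determine the noise levels at which the inequality holds as printed.

## 2. Preliminaries

**Data model.** Let $\mathcal P_{\rm in}=\mathcal N(\mu,\sigma^2I)$ and $\mathcal P_{\rm aux}=\mathcal N(-\mu,\sigma^2I)$ on $\mathbb R^d$, with equal priors. Given i.i.d. ID points $x'_1,\dots,x'_{n'}$ and outliers $x_1,\dots,x_n$, define

$$
\hat\theta=\frac1{n+n'}\Big(\sum_{i=1}^{n'}x_i'-\sum_{i=1}^n x_i\Big),\qquad
\rho=\frac{\mu^\top\hat\theta}{\sigma\|\hat\theta\|},\qquad
r_0=\frac{\|\mu\|}{\sigma},\qquad r_1=\frac dn .
$$

The false positive and false negative rates of $\operatorname{sign}(\hat\theta^\top x)$ both equal $\mathbb P(\mathcal N(0,1)>\rho)$.

**Boundary scores.** The score $G(x)$ is minus the absolute log-odds that $x$ is an outlier:

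$$
G(x)=-\frac{\big|\,\|x-\mu\|^2-\|x+\mu\|^2\big|}{2\sigma^2}=-\frac{2|\mu^\top x|}{\sigma^2}.
$$

The outliers have *high boundary scores* if

$$
-\frac1n\sum_{i=1}^nG(x_i)\le\epsilon. \tag{1}
$$

**Sampling.** Ming et al. draw the outliers from $\mathcal P_{\rm aux}$ subject to (1). We allow any *score-based sampling*, defined as follows. Draw an i.i.d. pool from $\mathcal P_{\rm aux}$, independently of the ID data, and choose $n$ distinct members by looking only at the scores. One may also condition on an event of positive probability determined by the scores. This covers $n$ draws conditioned on (1), rejection sampling with a score threshold, and keeping the $n$ highest scores in a pool.

**The original guarantee.** For $r_0\gg1$, Theorem 6.1 of Ming et al. asserts that (1) implies

$$
\rho\ \ge\ B:=\frac{\|\mu\|^2-\sigma^{1/2}\|\mu\|^{3/2}-\sigma^2\epsilon/2}{2\sqrt{\frac{\sigma^2}{n}\big(d+\frac1\sigma\big)+\|\mu\|^2}} \tag{2}
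$$

with probability at least

$$
1-(1+c)e^{-r_1n/(8\sigma^2)}-2e^{-nr_0/2} \tag{3}
$$

for some constant $c$. Their proof takes $n'=n$ and $\epsilon\le1$, and uses $r_0\gg1$ to make the numerator of $B$ positive. That numerator equals $\sigma^2\Delta$, where

$$
\Delta:=r_0^2-r_0^{3/2}-\epsilon/2 .
$$

For example, $\Delta>0$ whenever $r_0\ge2$ and $\epsilon\le1$.

In their proof, $B$ is the quotient of the estimates for $\mu^\top\hat\theta$ and $\|\hat\theta\|$. The factor $\sigma$ in the definition of $\rho$ is dropped at the last step. The correctly scaled form of (2) is therefore $\rho\ge B/\sigma$. We treat both forms.

## 3. Method

**Selection sees one coordinate.** The score depends only on $\mu^\top x$. The part of $\hat\theta$ orthogonal to $\mu$ is therefore exactly Gaussian, however unlikely (1) may be. Along $\mu$, constraint (1) bounds the contribution of the outliers deterministically. No truncated distribution needs to be estimated.

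**A cone contains a paraboloid.** A positive lower bound on $\rho$ says that $\hat\theta$ lies in a circular cone around $\mu$. By AM–GM, this cone contains a solid paraboloid. The function defining the paraboloid is linear along $\mu$ and quadratic across it, so its Gaussian exponential moment is explicit. One Markov inequality then controls all directions together.

## 4. Main Result: Sample Complexity with High Boundary Scores

**Theorem 4.1.** *Let $n'=n$ and $\Delta>0$. Suppose that the outliers come from score-based sampling and satisfy (1). Then, with probability at least $1-e^{-nr_0/2}$,*

$$
\rho\ \ge\ \frac{r_0^2-r_0^{3/2}-\epsilon/2}{\sqrt{r_0^2+2r_1}}\ \ge\ \frac{\sqrt2}{\sigma}\,B. \tag{4}
$$

*In particular, $\rho\ge B/\sigma$ for every $\sigma>0$, and $\rho\ge B$ for every $\sigma\le\sqrt2$.*

**Remark.** The probability in Theorem 4.1 exceeds (3) for every $c\ge0$, so the original guarantee holds with $c=0$. The proof is in Appendix A. Appendix B, which the proof does not use, examines the hypotheses. It shows that the printed form (2) fails for each $\sigma>\sqrt2$, that $r_0>1$ can replace $\Delta>0$, and that $n'\ge n$ can replace $n'=n$.

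## 5. Related Works

**Guarantees for outlier mining.** Chen et al. (2021) analyze informative outliers for Gaussian ID data and ball-shaped detectors. The closest work is Appendix E of Ming et al. (2022), from which we take the model, the formula for $G$, and the deterministic use of (1). Zhu et al. (2023) build on that analysis and state the same inequality with a shifted parameter in place of $\epsilon$. We know of no earlier simplification.

Both norm estimates in the original proof rest on the inequality $\mathbb P(\chi^2_d\ge d+1/\sigma)\le e^{-d/(8\sigma^2)}$. This cannot hold for large $d$, since its left side tends to $1/2$. Our argument does not use it, and so also closes that gap.

**Linear classifiers in Gaussian mixtures.** Schmidt et al. (2018) and Carmon et al. (2019) study the averaging estimator in this mixture without boundary selection. Separating one distinguished direction from independent orthogonal noise is a standard device. It appears in the self-training analysis of Carmon et al. and in the study of margin-based sampling by Ţifrea et al. (2023).

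**Gaussian vectors and cones.** The probability that Gaussian noise moves a point out of a circular cone is a classical quantity in coding theory (Shannon, 1959). Applying Markov's inequality to an exponential is the method of Chernoff (1952); see Laurent and Massart (2000) for Gaussian quadratic forms. We claim no novelty for these tools, or for linearizing a square root by AM–GM. Our contribution is the choice of a single statistic that proves the whole theorem.

## 6. Conclusion and Outlook

The POEM margin bound follows from one exponential moment, with explicit constants and for any score-based sampling rule. Like the original theorem, our result concerns the true boundary score. When the score is learned from the training data, selection can also affect the directions orthogonal to $\mu$. That setting needs a further argument.

## References

- Carmon, Y., Raghunathan, A., Schmidt, L., Liang, P., and Duchi, J. C. Unlabeled data improves adversarial robustness. *NeurIPS*, 2019. arXiv:1905.13736.
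- Chen, J., Li, Y., Wu, X., Liang, Y., and Jha, S. ATOM: Robustifying out-of-distribution detection using outlier mining. *ECML PKDD*, 2021. arXiv:2006.15207.
- Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23, 1952.
- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.
- Ming, Y., Fan, Y., and Li, Y. POEM: Out-of-distribution detection with posterior sampling. *ICML*, 2022. arXiv:2206.13687.
- Schmidt, L., Santurkar, S., Tsipras, D., Talwar, K., and Mądry, A. Adversarially robust generalization requires more data. *NeurIPS*, 2018. arXiv:1804.11285.
- Shannon, C. E. Probability of error for optimal codes in a Gaussian channel. *Bell System Technical Journal*, 38, 1959.
- Ţifrea, A., Clarysse, J., and Yang, F. Margin-based sampling in high dimensions: When being active is less efficient than staying passive. *ICML*, 2023. arXiv:2212.00772.
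- Zhu, J., Yu, G., Yao, J., Liu, T., Niu, G., Sugiyama, M., and Han, B. Diversified outlier exposure for out-of-distribution detection via informative extrapolation. *NeurIPS*, 2023. arXiv:2310.13923.

## Appendix A. Proof of Theorem 4.1

**Definitions and notation.** Let $u=\mu/\|\mu\|$, and let $\Pi$ be the orthogonal projection onto $u^\perp$. Put

$$
Z=\frac{\sum_i u^\top(x_i'-\mu)}{\sigma\sqrt n},\qquad
A=\frac{\sum_i u^\top x_i}{\sigma\sqrt n},\qquad
W=\frac{\sum_i\Pi(x_i'-x_i)}{\sigma\sqrt{2n}},\qquad
X=\sqrt n\,r_0+Z-A .
$$

Then $2\sqrt n\,\hat\theta/\sigma=Xu+\sqrt2\,W$, so

$$
\rho=\frac{r_0X}{\sqrt{X^2+2\|W\|^2}}. \tag{5}
$$

Clearly $Z\sim\mathcal N(0,1)$. Conditioning on the $u$-coordinates of all ID and pool points fixes the selection and leaves their projections i.i.d. $\mathcal N(0,\sigma^2\Pi)$. Hence $W$ is a standard Gaussian vector in $u^\perp$, independent of $(Z,A)$.

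Set

$$
t=\sqrt{nr_0},\qquad b=\frac{\sqrt n\,\Delta}{r_0}>0,\qquad K=d+bt .
$$

Constraint (1) gives $|A|\le\sqrt n\,\epsilon/(2r_0)$. Since $b+t=\sqrt n\,r_0-\sqrt n\,\epsilon/(2r_0)$, we have

$$
X\ge b+t+Z. \tag{6}
$$

**Sample complexity analysis.** Consider the statistic

$$
Y=\frac b2\Big(\frac{\|W\|^2}{K}-1\Big)-Z .
$$

A standard normal $g$ satisfies $\mathbb Ee^{sg}=e^{s^2/2}$ for all $s$, and $\mathbb Ee^{sg^2/2}=(1-s)^{-1/2}$ for $s<1$. Apply the first identity to $Z$, and the second, with $s=bt/K$, to the $d-1$ coordinates of $W$. Using $1+y\le e^y$, we get

$$
\mathbb Ee^{tY}=e^{t^2/2}\,e^{-bt/2}\Big(1+\frac{bt}{d}\Big)^{(d-1)/2}\le e^{t^2/2}.
$$

Markov's inequality now gives $\mathbb P(Y\ge t)\le e^{-t^2/2}=e^{-nr_0/2}$.

On the event $Y<t$, inequality (6) and AM–GM give

$$
X>\frac b2\Big(1+\frac{\|W\|^2}{K}\Big)\ge\frac{b\,\|W\|}{\sqrt K}.
$$

Thus $X>0$ and $\|W\|^2\le KX^2/b^2$. Also $b^2+2K\le(b+t)^2+2d\le nr_0^2+2d$. Substituting into (5),

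$$
\rho\ \ge\ \frac{r_0b}{\sqrt{b^2+2K}}\ \ge\ \frac{\Delta}{\sqrt{r_0^2+2r_1}}\ \ge\ \frac{\Delta}{\sqrt{2\big(r_0^2+r_1+\frac1{n\sigma}\big)}}\ =\ \frac{\sqrt2}{\sigma}B. \qquad\blacksquare
$$

## Appendix B. Extension: The Role of the Hypotheses

We keep the notation of Appendix A. Sampling is score-based throughout, and $n'=n$ unless stated otherwise.

**The noise level.** The range $\sigma\le\sqrt2$ for the printed inequality cannot be enlarged.

**Proposition B.1.** *Fix $\sigma>\sqrt2$ and $\epsilon>0$, and assume (1). For every sufficiently large $r_0$ there is an $R$ such that $\liminf\mathbb P(\rho<B)\ge1/4$ along every sequence of pairs $(n,d)$ with $d\to\infty$ and $d/n\ge R$.*

*Proof.* By independence and the central limit theorem, the event $\{Z\le0,\ \|W\|^2\ge d\}$ has probability tending to $1/4$. On this event $X\le\sqrt n\,(r_0+\epsilon/(2r_0))$, so (5) gives $\rho\le(r_0^2+\epsilon/2)/\sqrt{2r_1}$. When $\Delta>0$, we use $1/(n\sigma)\le1$ to obtain

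$$
\frac\rho B\le\frac{\sqrt2}{\sigma}\cdot\frac{r_0^2+\epsilon/2}{\Delta}\cdot\sqrt{1+\frac{r_0^2+1}{r_1}} .
$$

For large $r_0$, the product of the first two factors is less than $1$. The third factor tends to $1$ as $r_1\to\infty$. $\blacksquare$

For $r_0\ge6$ we have $2e^{-nr_0/2}<1/10$. The guarantee (2)–(3) therefore fails whenever $c$ stays bounded along such a sequence. This rules out any $c$ depending only on $(n,r_0,\sigma,\epsilon)$, and any $c$ depending only on $(r_1,r_0,\sigma,\epsilon)$. If $c$ may depend on all the parameters, then (3) can be made negative and the statement is vacuous.

**The score constraint.** One more observation covers every $\epsilon$, including values for which $\Delta\le0$.

**Proposition B.2.** *Let $r_0>1$. Whether or not (1) holds, with probability at least $1-e^{-nr_0/2}$,*

$$
\rho\ge\frac{r_0^2-r_0^{3/2}}{\sqrt{r_0^2+2r_1}} .
$$

*The right side is at least $\sqrt2B/\sigma$ for every $\epsilon\ge0$.*

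*Proof.* For a pool point $x$, the variable $a=u^\top x/\sigma$ is $\mathcal N(-r_0,1)$, and the score reveals exactly $|a|$. Given all the scores, the signs are independent, and $a=\pm|a|$ with probabilities proportional to $e^{\mp r_0|a|}$. Writing $a_i=u^\top x_i/\sigma$, we have $tA=\sqrt{r_0}\sum_i a_i$, so

$$
\mathbb E\big[e^{tA}\mid\text{scores}\big]=\prod_{i=1}^n\frac{\cosh\big((r_0-\sqrt{r_0})|a_i|\big)}{\cosh(r_0|a_i|)}\le1 .
$$

Take $b=\sqrt n\,r_0-t>0$ and $Z'=Z-A$. Then $X=b+t+Z'$, the variable $Z'$ is independent of $W$, and $\mathbb Ee^{-tZ'}\le e^{t^2/2}$. The analysis in Appendix A uses nothing else about $Z$, so it applies with $Z'$ in place of $Z$ and with $\epsilon=0$. The last assertion follows because $B$ decreases in $\epsilon$. $\blacksquare$

**Unequal sample sizes.** For general $n'$, the decomposition under (1) becomes

$$
\frac{n+n'}{\sigma\sqrt{n'}}\,\hat\theta=Xu+\sqrt{1+\frac n{n'}}\;W,\qquad
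\big|X-\sqrt{n'}\,r_0-Z\big|\le\frac{n\epsilon}{2r_0\sqrt{n'}},
$$

where $Z$ and $W$ are again independent standard Gaussians. If $n'\ge n$, then (6) still holds, and the factor $2$ in (5) is replaced by $1+n/n'\le2$. Theorem 4.1 therefore holds with the same proof.

Some condition on $n'$ is necessary. For $n'=1$ and $d=n\to\infty$, the decomposition gives $\rho\le\epsilon/2+o_{\mathbb P}(1)$. Meanwhile $B/\sigma\to\Delta/(2\sqrt{r_0^2+1})$, which is larger when $r_0$ is large.

**Interpretation.** The lower bound (4) improves as $\epsilon$ decreases, but this does not show that mining improves the actual margin. Fix $r_0$, $r_1$ and $\epsilon$ with $\Delta>0$, and let $n'=n\to\infty$. By (5),

$$
\rho=h(X/\sqrt n)+o_{\mathbb P}(1),\qquad h(x)=\frac{r_0x}{\sqrt{x^2+2r_1}},
$$

and $h$ is strictly increasing. Without selection, $X/\sqrt n\to2r_0$ in probability. Under (1), $X/\sqrt n\le r_0+\epsilon/(2r_0)+o_{\mathbb P}(1)$, and $r_0+\epsilon/(2r_0)<2r_0$. For this estimator, then, the theorem guarantees that near-boundary outliers retain a large margin, although unselected outliers give a larger one. This comparison concerns only the Gaussian model and does not bear on the experimental results of POEM.
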